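# Acceleration and its failure in composite nonsmooth optimization with few components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the evaluations of $f$ and $f'$ needed to find an approximately stationary point of $F(x)=h(f(x))$, where $h:\mathbb R^m\to\mathbb R$ is convex and Lipschitz, $f$ has Lipschitz first and second derivatives, and $F$ is bounded below. The number of variables is unrestricted, and other work is not counted. Two classical measures of stationarity can both be reduced to $\epsilon$ with $O(\epsilon^{-2})$ evaluations. We show that their complexities differ. For the trust region measure and fixed $m$, an algorithm is given that needs $O(\epsilon^{-7/4})$ evaluations up to logarithmic factors, for every such $h$ and without nondegeneracy assumptions. With an arbitrarily small loss in the exponent, the bound is polynomial in $m$. For the length of the prox-linear step and every $\theta>0$, there is an $m$ such that deterministic methods need $\epsilon^{-2+\theta}$ evaluations, even if $F$ is a maximum of $m$ quadratic functions.

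*Keywords:* Nonsmooth optimization; Trust region; Evaluation complexity; Smoothing function; Minimax problem

## 1. Introduction

This paper is concerned with the number of evaluations of $f$ and $f'$ needed for the problem

$$\text{Minimize}\quad F(x)=h(f(x)),\qquad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^m$, the function $h$ is known, and $n$ may be arbitrarily large. We assume:

(A1) $h$ is convex with Lipschitz constant 1.

(A2) $f\in C^2$, and for $\|\pi\|\le1$ the gradient and the Hessian of $\pi^Tf$ are Lipschitz with constants $L_1$ and $L_2$.

(A3) The starting point satisfies $F(x_0)-\inf F\le\Delta$.

Any other Lipschitz constant of $h$ can be absorbed into $f$.

Trust region methods for (1) go back to Madsen [15] and Fletcher [10]. Yuan [22] measures stationarity by

$$\Psi(x):=F(x)-\min_{\|d\|\le1}h(f(x)+f'(x)d).$$

Bannert [2] uses the minimizer $\delta(x)$ of

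$$\phi_x(d):=h(f(x)+f'(x)d)+\tfrac12\sigma\|d\|^2, \tag{2}$$

now called the prox-linear step. Cartis, Gould and Toint [8] obtain $\Psi(x)\le\epsilon$ with $O(\epsilon^{-2})$ evaluations. The same bound holds for $\sigma\|\delta(x)\|\le\epsilon$ with $\sigma=L_1$ (see [9]). To our knowledge, no better bound independent of $n$ is known for first order methods under (A1)–(A3).

For smooth problems, a Lipschitz Hessian lowers the exponent to $7/4$, even if it is never evaluated [6, 13], and this exponent is optimal [23]. Bannert observes that a smoothing function built from $\delta$ inherits the smoothness of $f'$ if $h$ is polyhedral and nondegeneracy and strict complementarity hold. One may therefore ask whether (1) is as easy as a smooth problem without such conditions.

Some related results are known. The exponent $7/4$ is attained for bound constraints with relaxed complementarity [17]. Accelerated methods are carried over to inequality constraints in [24], by reductions that use linearly independent constraint gradients. In the other direction, [25] proves a lower bound of order $\epsilon^{-2}$ for a smooth objective with a convex constraint set. In the form (1), that problem has $m=n+1$.

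We show that for few components the answer depends on the measure.

- For every $h$ and fixed $m$, one can reach $\Psi(x)\le\epsilon$ with $O(\epsilon^{-7/4}\log^{m+2}(1/\epsilon))$ evaluations. For every $\theta>0$, one can also reach it with $m^{O(1+1/\theta)}\,O(\epsilon^{-7/4-\theta})$ evaluations (Corollary 4.2).
- For every $\theta>0$ there is a fixed $m$ such that deterministic methods need $\epsilon^{-2+\theta}$ evaluations to reach $\sigma\|\delta(x)\|\le\epsilon$, already for a maximum of $m$ quadratic functions (Theorem 6.2).

Thus, for the second measure, no amount of smoothness gives deterministic methods an exponent below 2 that is valid for all $m$, however the constants are allowed to depend on $m$.

The algorithm combines analogues of two remedies for the Maratos effect. As in [2], steps that increase the objective are accepted if they reduce a smoothing function. As in Fletcher [11], a correction step repairs the increase. Our correction lies in the null space of the Jacobian and acts only through negative curvature. Our smoothing function is a log-partition function, as in the entropic barrier [4]. Cuts in a low-dimensional multiplier space were used by Xu [21] for convex constraints. Index bounds for multipliers [1] and polynomial expansions for parametric linear systems [3] are also classical.

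The lower bound uses a resisting oracle [16]. It draws on the chain functions of [7] and on hidden paths in fixed dimension [5, 20]; a recursive path construction appears in [26]. The main difficulty here is that a quadratic function cannot vanish locally without vanishing everywhere, so information cannot be hidden in the usual way.

Sections 2 and 3 present the smoothing function and the algorithm for one trust region step, and Section 4 gives the global bound. Sections 5 and 6 prove the lower bound. Limitations are discussed in Section 7.

Norms are Euclidean or spectral unless indicated. For $\zeta\ge0$,

$$\partial_\zeta h(p):=\{\pi:\ h(p')\ge h(p)+\pi^T(p'-p)-\zeta\quad\forall p'\}.$$

The algorithm produces a pair with

$$\pi\in\partial_\zeta h(f(x)),\qquad\|f'(x)^T\pi\|\le\epsilon, \tag{3}$$

which implies $\Psi(x)\le\epsilon+\zeta$. One *evaluation* yields $f(x)$ and $f'(x)$ at one point. Arithmetic is exact, and computations with known data are free.

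## 2. The smoothing function

In this section and the next we consider a scaled model $g(q(d))$. Here $g$ is convex with Lipschitz constant 1 and $g(0)=0$, and

$$q(d)=Jd+\tfrac12A[d,d],\qquad A[u,v]:=(u^TA_iv)_{i=1}^m.$$

The $A_i$ are symmetric, and $A_\pi:=\sum\pi_iA_i$ satisfies $\|A_\pi\|\le\|\pi\|$. Only $g$ and $J$ are known. A *product* with a vector $v$ yields $A_1v,\dots,A_mv$. Let $V$ be the span of the vectors used so far, so that $q$ and $q'$ are known on $V$.

Given $\gamma\in(0,\frac18]$, we want to find one of the following:

(I) $d$ with $\|d\|\le5$ and $g(q(d))\le-\gamma/2$;

(II) $d$ with $\|d\|\le1$, and $\pi\in\partial_9g(q(d))$ with $\|q'(d)^T\pi\|\le3\gamma$.

Put $\Gamma:=10\|J\|+25$ and

$$Y:=\{y=(\pi,\alpha):\ \alpha\ge-\Gamma,\quad\alpha+\pi^Tp\le g(p)\ \ \forall p\}.$$

This set is compact and convex, and $\|\pi\|\le1$, $\alpha\le0$ on $Y$. If $\|d\|\le5$, then $\|q(d)\|\le\Gamma/2$. Hence every $\pi\in\partial g(q(d))$ gives a point of $Y$ with $\alpha+\pi^Tq(d)=g(q(d))$.

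For $\|\pi\|\le1$, let $\nu(\pi)$ be the least $\nu\ge0$ such that the form $A_\pi+\nu I$, restricted to $V$, has at most $2m+1$ negative eigenvalues. The function $\nu$ is continuous with values in $[0,1]$, and it does not decrease when $V$ grows. The first lemma provides the correction step.

**Lemma 2.1.** *For $d\in V$ with $\|d\|\le1$, there are $w\in V$ with $\|w\|\le4$ and $(\pi,\alpha)\in Y$ such that*

$$g(q(d+w))\le\alpha+\pi^Tq(d)-8\nu(\pi).$$

**Proof.** On $V_0:=V\cap\ker q'(d)$ we have $q(d+w)=q(d)+\frac12A[w,w]$. Let $g_j\to g$ uniformly be smooth convex mollifications. Let $w_j$ minimize $g_j(q(d+w))$ over $w\in V_0$, $\|w\|\le4$, and put $\pi_j:=\nabla g_j(q(d+w_j))$.

The first order conditions give $t_j\ge0$ with

$$(A_{\pi_j}+t_jI)w_j\perp V_0,\qquad t_j(\|w_j\|^2-16)=0.$$

By the second order conditions, $A_{\pi_j}+t_jI$ is positive semidefinite on

$$\{v\in V_0:\ A[w_j,v]=0,\ w_j^Tv=0\},$$

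because the term containing $\nabla^2g_j$ vanishes there. This subspace has codimension at most $2m+1$ in $V$. Therefore $t_j\ge\nu(\pi_j)$, and

$$\pi_j^TA[w_j,w_j]=-16t_j\le-16\nu(\pi_j).$$

An accumulation point $(w,\pi)$ satisfies $\pi\in\partial g(q(d+w))$ and $\pi^TA[w,w]\le-16\nu(\pi)$. Choose $\alpha$ with $\alpha+\pi^Tq(d+w)=g(q(d+w))$. □

Let $\hat\nu$ be the convex hull of $\nu$ on the unit ball. It is lower semicontinuous, and $\hat\nu(\pi)=\sum t_i\nu(\pi^i)$ for some representation $\pi=\sum t_i\pi^i$ as a convex combination of $m+1$ points [19, §17]. Intersecting $m+1$ subspaces shows that $A_\pi+\hat\nu(\pi)I$ is positive semidefinite on a subspace of $V$ of codimension at most $M:=(m+1)(2m+1)$. Consequently,

$$A_\pi+\gamma I\text{ negative definite on a subspace of }V\text{ of dimension }>M\quad\Longrightarrow\quad\hat\nu(\pi)>\gamma. \tag{4}$$

Call $(d,\beta)$ *admissible* if $d\in V$, $\|d\|\le1$, and $\beta$ is a lower semicontinuous convex function on the unit ball with $0\le\beta\le8\nu$. Put

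$$\lambda:=\log(m\Gamma/\gamma),\qquad\mu:=\frac{\gamma}{40m\lambda},\qquad\ell_y(d):=\alpha+\pi^Tq(d)+\gamma\|d\|^2.$$

The *smoothing function* is

$$\psi(d,\beta):=\mu\log\int_Y\exp\frac{\ell_y(d)-\beta(\pi)}{\mu}\,dy, \tag{5}$$

where $dy$ is the uniform probability measure on $Y$, taken in its affine hull.

**Lemma 2.2.** *Let $(d,\beta)$ be admissible.*

(a) *$\ell_y(d)-\beta(\pi)\le\psi(d,\beta)+\gamma/4$ for all $y\in Y$.*

(b) *If $V$ contains no vector as in* (I)*, then $\psi(d,\beta)>\gamma\|d\|^2-\frac34\gamma$.*

**Proof.** The function $y\mapsto\ell_y(d)-\beta(\pi)$ is concave and varies by at most $3\Gamma$. Let $t=\mu/(3\Gamma)$. On $(1-t)y+tY$ the function is at least its value at $y$ minus $\mu$, and this set has measure at least $t^{m+1}$. Since $\lambda\ge5$,

$$\mu\bigl(1+(m+1)\log(3\Gamma/\mu)\bigr)\le7m\lambda\mu\le\gamma/4.$$

This proves (a). Part (b) follows by applying (a) to the point $y$ from Lemma 2.1. □

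The normalized integrand in (5) is a log-concave probability density on $Y$. Let $\bar y$ be its mean and $S$ the symmetric square root of its covariance matrix. Define

$$\mathcal E:=\{\bar y+Sz:\|z\|\le\tfrac1{10}\},\qquad c(s):=S\binom{q(d+s)-q(d)}{0},\qquad\Phi(s):=\ell_{\bar y}(d+s)-\ell_{\bar y}(d).$$

**Lemma 2.3.** *Let $(d,\beta)$ be admissible.*

(a) *$\mathcal E\subseteq Y$, and $\ell_y(d)\ge\psi(d,\beta)-2\mu$ for $y\in\mathcal E$.*

(b) *If $\hat\nu(\pi)>\gamma$ for some $(\pi,\alpha)\in\mathcal E$, then $\psi(d,\beta+(\mu/\gamma)\hat\nu)\le\psi(d,\beta)-\mu/8$.*

(c) *If $\|c(s)\|\le\mu/2$, then $\psi(d+s,\beta)\le\psi(d,\beta)+\Phi(s)+6\|c(s)\|^2/\mu$.*

**Proof.** Linear images of log-concave distributions are log-concave. A real log-concave variable $\xi$ with mean 0 and variance 1 has density at most 1 and satisfies

$$\Pr(\xi\ge0)\ge1/e,\qquad\Pr(|\xi|\ge t)\le e^{1-t}$$

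[14, Lemmas 5.4, 5.5 and 5.7]. Thus every closed halfspace meeting $\mathcal E$ has probability at least $1/e-1/10>1/4$.

By separation, $\mathcal E\subseteq Y$. On the halfspace $\{y':\ell_{y'}(d)\le\ell_y(d)\}$ the density is at most $\exp((\ell_y(d)-\psi)/\mu)$. This number is therefore at least $1/4$, which gives (a).

In (b), separation gives a closed halfspace meeting $\mathcal E$ on whose intersection with $Y$ we have $\hat\nu>\gamma$. The integral is thus multiplied by at most $\frac34+\frac1{4e}<e^{-1/8}$.

The tail bound gives $\mathbb E|\xi|^j\le e\,j!$, hence $\log\mathbb Ee^{t\xi}\le6t^2$ for $|t|\le\frac12$. The variable $\ell_y(d+s)-\ell_y(d)$ is affine in $y$, with mean $\Phi(s)$ and standard deviation $\|c(s)\|$. This proves (c). □

## 3. The algorithm

Fix an integer $k\ge1$ and put

$$\vartheta:=(\gamma/3)^{3/k},\qquad\tau:=\frac{\vartheta}{30\sqrt{m+1}}.$$

The next lemma either finds enough negative curvature to apply Lemma 2.3(b), or finds one subspace that serves all multipliers near $\bar y$.

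**Lemma 3.1.** *Let $(d,\beta)$ be admissible. With $O\bigl(m^6\binom{m+k+1}{m}(k+\lambda)\gamma^{-1/2}\bigr)$ products one can enlarge $V$ so that one of the following holds.*

(a) *$\hat\nu(\pi)>\gamma$ for some $(\pi,\alpha)\in\mathcal E$.*

(b) *A subspace $W\subseteq V$ containing $d$ is known with the following property. If $y=\bar y+Sz$, $\|z\|\le\tau$, $d'\in W$, $\|d'\|\le1$ and $\nabla\ell_y(d')\perp W$, then $\|\nabla\ell_y(d')\|\le\gamma$.*

**Proof.** Write $H_y:=A_\pi+2\gamma I$, so that $\nabla\ell_y(d')=J^T\pi+H_yd'$. Call the $2m+2$ points $\bar y\pm Se_j/10$ *vertices*. Chebyshev approximation gives a polynomial $\rho$ of degree $O(\gamma^{-1/2}\log(6/\vartheta))$ with

$$|1-t\rho(t)|\le\vartheta/3\qquad(\gamma\le t\le2).$$

Initially let $U$ be the span of $d$ and the rows of $J$. Let $P$ be the orthogonal projector onto $U^\perp$, and $\bar H:=PH_{\bar y}P$. For $u\in U$ and $y\in\mathbb R^{m+1}$ define

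$$w_0:=0,\qquad r_i:=PH_y(u+w_i),\qquad w_{i+1}:=w_i-\rho(\bar H)r_i.$$

Let $Z\subseteq U^\perp$ be the span of all $\bar H^jr_i$ with $0\le i\le k$ and $0\le j\le\deg\rho$, for all $u$ and $y$. These vectors are linear in $u$ and polynomial of degree at most $k+1$ in $\pi$. So $Z$ is spanned by their coefficients, and

$$\dim Z\le(k+1)(\deg\rho+1)\binom{m+k+1}{m}\dim U.$$

The coefficients can be computed recursively from products with vectors in $U+Z$. We take products with a basis of this space.

Suppose that $v^T(A_\pi+\gamma I)v<0$ for some $v\in Z$ and some vertex. Then add $(A_\pi+\gamma I)v$ to $U$ and start again. The vectors $v$ found for one vertex are mutually conjugate, so the form is negative definite on their span. After $(2m+2)M+1$ restarts, (4) gives case (a). Thus there are $O(m^3)$ rounds, each with $\dim U=O(m^3)$. As $k\log(6/\vartheta)=O(k+\lambda)$, the number of products is as stated.

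Otherwise the compression $\tilde H_y$ of $H_y$ to $Z$ satisfies $\tilde H_y\succeq\gamma I$ at all vertices, hence on their convex hull. This hull is symmetric about $\bar y$ and contains $\bar y+Sz$ for $\|z\|\le1/(10\sqrt{m+1})$. For $y$ as in (b) and $\tilde H:=\tilde H_{\bar y}$, it follows that

$$\pm(\tilde H_y-\tilde H)\preceq\tfrac{\vartheta}{3}\tilde H.$$

By the definition of $Z$, we have $r_{i+1}=(I-\tilde H_y\rho(\tilde H))r_i$ for $i<k$. Both $\tilde H^{-1/2}\tilde H_y\tilde H^{-1/2}$ and $\tilde H\rho(\tilde H)$ are within $\vartheta/3$ of the identity. Hence $\|\tilde H^{-1/2}r_{i+1}\|\le\vartheta\|\tilde H^{-1/2}r_i\|$, and

$$\|r_k\|\le3\vartheta^k\gamma^{-1/2}\|u\|.$$

Put $W:=U+Z$, and let $d'=u+w$ be as in (b), with $u\in U$ and $w\in Z$. Since $J^T\pi\in U$,

$$\nabla\ell_y(d')=r_k+PH_y(w-w_k).$$

Projection onto $Z$ gives $r_k+\tilde H_y(w-w_k)=0$, so $\|w-w_k\|\le\|r_k\|/\gamma$. Therefore $\|\nabla\ell_y(d')\|\le3\|r_k\|/\gamma\le\gamma$. □

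**Algorithm 3.2.**

step 0: *Let $d:=0$, $\beta:=0$, $V:=\{0\}$.*

step 1: *Calculate $\bar y$ and $S$, and apply Lemma 3.1.*

step 2: *If $V$ contains a vector as in* (I)*, return it.*

step 3: *In case* (a) *of Lemma 3.1, let $\beta:=\beta+(\mu/\gamma)\hat\nu$ and go to step 1.*

step 4: *Let $s$ solve the subproblem*

$$\begin{array}{ll}\text{Minimize}&\Phi(s)+7\|c(s)\|^2/\mu\\ \text{s.t.}&s\in W,\quad\|d+s\|\le1,\quad\|c(s)\|\le\tau\mu/14.\end{array}$$

step 5: *If $\|c(s)\|=\tau\mu/14$, let $d:=d+s$ and go to step 1. Otherwise return $d+s$ and the component $\pi$ of $y:=\bar y+14Sc(s)/\mu$.*

Only step 1 needs products.

**Theorem 3.3.** *Algorithm 3.2 returns* (I) *or* (II) *after*

$$O\Bigl(m^8\binom{m+k+1}{m}(k+\lambda)\lambda\,\gamma^{-1/2-6/k}\Bigr)$$

*products, with an absolute constant.*

**Proof.** We show inductively that $(d,\beta)$ is admissible and that $\psi$ never increases. Initially $\psi\le0$. Whenever step 2 is passed, $\psi>-\frac34\gamma$ by Lemma 2.2.

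Step 3 reduces $\psi$ by at least $\mu/8$. It is therefore executed at most $6\gamma/\mu+1$ times, and $\beta\le7\nu$ is maintained. In step 4, $s=0$ is feasible, so Lemma 2.3(c) gives

$$\psi(d+s,\beta)\le\psi(d,\beta)-\|c(s)\|^2/\mu.$$

Every pass but the last thus reduces $\psi$ by at least $\tau^2\mu/196$. There are $O(m^2\lambda\gamma^{-6/k})$ passes, and Lemma 3.1 gives the count.

Suppose that the algorithm stops in step 5, and put $d':=d+s$ and $\psi':=\psi(d',\beta)\le0$. Lemma 2.2(b) gives $\|d'\|<1$, so both inequalities of the subproblem are inactive. Its optimality condition is $\nabla\ell_y(d')\perp W$. By Lemma 3.1(b),

$$\|q'(d')^T\pi\|\le\|\nabla\ell_y(d')\|+2\gamma\le3\gamma.$$

Furthermore, Lemmas 2.3(a), 2.3(c) and 2.2(b) yield

$$\ell_y(d')=\ell_y(d)+\Phi(s)+14\|c(s)\|^2/\mu\ge\psi'-2\mu\ge\gamma\|d'\|^2-\gamma.$$

Hence the affine minorant $\alpha+\pi^Tp$ of $g$ is at least $-\gamma$ at $q(d')$. Lemma 2.2(a) and $\beta\le8$ give $g(q(d'))\le8+\gamma/4$. Thus $\pi\in\partial_9g(q(d'))$, and (II) holds. □

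## 4. Global complexity

For given $\epsilon,\zeta>0$ we use the fixed radius

$$r:=\min\Bigl\{\Bigl(\frac{\epsilon}{600L_2}\Bigr)^{1/2},\Bigl(\frac{\zeta}{20L_1}\Bigr)^{1/2}\Bigr\}.$$

**Theorem 4.1.** *Let* (A1)–(A3) *hold, let $\epsilon\le L_1r$, and let $k\ge1$ be an integer. Put*

$$\Lambda:=\log\Bigl(2+m+\frac{L_1r+\|f'(x_0)\|+\Delta/r}{\epsilon}\Bigr).$$

*There is a deterministic method which, given $L_1$ and $L_2$, finds a pair satisfying* (3) *with at most*

$$C\,m^8\binom{m+k+1}{m}(k+\Lambda)\Lambda\,\Bigl(1+\frac{\Delta}{\epsilon r}\Bigr)\Bigl(\frac{L_1r}{\epsilon}\Bigr)^{1/2+6/k}$$

*evaluations, where $C$ is an absolute constant.*

**Proof.** Let $x$ be the current point. We first describe the products. By orthogonalization we may assume that they are requested for orthonormal vectors $v_1,v_2,\dots$. With $t=r/\sqrt n$, one evaluation gives

$$w_{ij}:=(\nabla f_i(x+tv_j)-\nabla f_i(x))/t\qquad(i=1,\dots,m).$$

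Define symmetric matrices $B_i$ by $v_l^TB_iv_j:=v_l^Tw_{ij}$ for $l\ge j$. For the analysis only, the basis is completed after the last request. The vector $B_iv_j$ is available at the $j$th request: it is $w_{ij}$ with its components along $v_l$, $l<j$, replaced by $v_j^Tw_{il}$. An estimate of the Frobenius norm gives

$$\Bigl\|\sum\pi_i(B_i-\nabla^2f_i(x))\Bigr\|\le\sqrt{2n}\,L_2t/2\le L_2r\le L_1\qquad(\|\pi\|\le1).$$

With $L:=2L_1$, apply Algorithm 3.2 to

$$g(p):=\frac{h(f(x)+Lr^2p)-F(x)}{Lr^2},\qquad J:=\frac{f'(x)}{Lr},\qquad A_i:=\frac{B_i}{L},\qquad\gamma:=\frac{\epsilon}{4Lr}.$$

The assumptions of Section 2 hold, and Taylor's formula gives

$$\|f(x+rd)-f(x)-Lr^2q(d)\|\le L_2r^3\bigl(\tfrac16\|d\|^3+\tfrac12\|d\|^2\bigr),$$

$$\|f'(x+rd)-Lr\,q'(d)\|\le L_2r^2\bigl(\tfrac12\|d\|^2+\|d\|\bigr).$$

In case (II) we get $\|f'(x+rd)^T\pi\|\le\frac34\epsilon+\frac32L_2r^2\le\epsilon$. Also $\pi\in\partial_\zeta h(f(x+rd))$, because $9Lr^2+2L_2r^3\le\zeta$. So we stop.

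In case (I),

$$F(x+rd)\le F(x)-\epsilon r/8+34L_2r^3\le F(x)-\epsilon r/16,$$

and we move to $x+rd$. This happens at most $16\Delta/(\epsilon r)$ times. Each move changes $J$ by less than 3 in norm, so $\lambda=O(\Lambda)$ throughout. Theorem 3.3 completes the proof. □

**Corollary 4.2.** *Under* (A1)–(A3)*, and as $\epsilon\to0$, a point with $\Psi(x)\le\epsilon$ can be found with*

$$O\bigl(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}\log^{m+2}(1/\epsilon)\bigr)$$

*evaluations for fixed $m$, where $L_2$ is chosen to be at least $L_1$. For fixed $\theta>0$ and $k:=\lceil4/\theta\rceil$, it can also be found with $O(m^{k+10}\epsilon^{-7/4-\theta})$ evaluations. In the latter bound the constant depends only on $\theta,L_1,L_2,\Delta$ and $\|f'(x_0)\|$.*

**Proof.** Apply Theorem 4.1 with both tolerances equal to $\epsilon/2$. For the first bound take $k=\lceil\Lambda\rceil$ and use $\binom{m+k+1}{m}\le(k+2)^m$. For the second use $\binom{m+k+1}{m}\le(m+1)^{k+1}$. □

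For $m=1$ and $h(p)=p$ we have $\Psi=\|\nabla f\|$. In that case deterministic methods need $\Omega(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4})$ evaluations for small $\epsilon$ [23]. Hence the exponent cannot be improved.

## 5. A function with a hidden minimizer

We turn to the lower bound, and the notation of Sections 2–4 is no longer needed. Fix $D\ge2$, put $k:=3D+70$, and let $B$ be a large integer. The symbols $O$ and $o$ refer to $B\to\infty$, with constants depending only on $D$. Put $s_d:=(B\log B)^d$.

We construct a smooth function that behaves like a counter with $D$ digits. Each *level* $d=1,\dots,D$ has a clock $z_d\in[0,B]$ and two registers $y_{d,0},y_{d,1}\in[0,1]^k$. A clock can advance only when a register holds the right key.

A *node* of level $d$ is a string $v=(i_D,\dots,i_d)$ with entries in $\{1,\dots,B\}$. It has a key $a_v\in\mathcal A:=\{1/B,2/B,\dots,1\}^k$ and uses the register $y_v:=y_{d,\,i_d\bmod2}$.

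Number the nodes $v_1,\dots,v_T$ in post-order, so that $v$ follows its children $(v,1),\dots,(v,B)$. Then $B^D<T\le2B^D$ and $v_T=(B)$. A node $v$ of level greater than 1 has the predecessor $(v,B)$. A node $v\ne v_1$ of level 1 has the predecessor $(i_D,\dots,i_{e+1},i_e-1)$, where $e$ is the lowest level with $i_e>1$.

Fix smooth functions $\kappa,\lambda,\alpha:\mathbb R\to[0,1]$ as follows.

- $\kappa$ is nonincreasing, $\kappa(t)=1$ for $t\le\frac18$, $\kappa(t)=0$ for $t\ge\frac14$, and $\kappa'\le-1$ where $\frac14\le\kappa\le\frac34$.
- $\lambda(t)=1$ for $|t|\le\frac14$, $\lambda(t)=0$ for $|t|\ge\frac34$, and $\sum_{i\in\mathbb Z}\lambda(t-i)=1$.
- $\alpha=1$ on $[-\frac34,0]$, and its support lies in $(-\frac78,\frac18)$.

For a node $v$ of level $d$ put

$$\chi_v:=\kappa(B\|y_v-a_v\|),\qquad A_v:=\prod_{e\ge d}\alpha(z_e-i_e),$$

and let $A_c:=1$ for the empty string $c$. The *main term* of level $d$ is

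$$s_d(1+z_d)\Bigl(1-2\lambda(z_d)-2\sum_{(c,i)}A_c\,\lambda(z_d-i)\,\chi_{(c,i)}\Bigr), \tag{6}$$

where the sum runs over the nodes of level $d$. A *hint* from $u$ to $v$, with an address $w$ of level $d$, is the term

$$s_{d-1}A_w\chi_u\bigl(\|y_v-a_v\|^2-k\bigr). \tag{7}$$

Its *strength* is $s_{d-1}A_w\chi_u$. We use two kinds of hints.

- Every node $v$ receives a forward hint from its predecessor $u$. The address is $v$ if $v$ has level 1, and $u$ otherwise. For $v_1$, the factor $\chi_u$ is replaced by 1.
- Every node $u=(c,i)$ with $i\ge2$ sends a backward hint to $(c,i-1)$, with address $u$.

Let $G$ be the sum of all main terms and hints. Write $G=\sum s_dG_d$, where $s_dG_d$ consists of (6) and the hints with addresses of level $d$. Then $G_d$ depends only on variables of level at least $d$. At any point at most one address per level has $A_w\ne0$, so only $O(1)$ summands are nonzero.

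**Lemma 5.1.** *Let $B$ be large, and consider a point of the box with the following property: for every $d$, the derivative of $G$ in every feasible unit direction in the variables of level $d$ is at least $-B^{-7}s_d$. Then $\|y_{v_T}-a_{v_T}\|<1/(4B)$.*

**Proof.** Put $I_i:=[i-\frac34,i-\frac14]$ for $i=1,\dots,B$. Suppose that $z_e\in I_{i_e}$ for all $e>d$, and let $c:=(i_D,\dots,i_{d+1})$. Then $A_c=1$, and all terms whose addresses conflict with $c$ vanish. Write $\chi_i:=\chi_{(c,i)}$ and $\chi_0:=1$.

The terms other than (6) contribute $O(Bs_{d-1})=o(s_d)$ to the derivatives in the variables of level $d$. In particular,

$$\frac1{s_d}\frac{\partial G}{\partial z_d}=1-2\sum_i\lambda(z_d-i)\chi_i-2(1+z_d)\sum_i\lambda'(z_d-i)\chi_i+o(1). \tag{8}$$

Assume first that $z_d$ lies in no $I_i$. Then $|z_d-i|<\frac14$ for some integer $i$, and (8) equals $1-2\chi_i+o(1)$. If $z_d<B$, the hypothesis forces $i\ge1$ and $\chi_i=\frac12+o(1)$. Moving the register towards its key then reduces (6) at a rate of at least $2Bs_d$, a contradiction. Hence

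$$z_d\notin\textstyle\bigcup_iI_i\quad\Longrightarrow\quad z_d=B\text{ and }\chi_B\ge\tfrac14. \tag{9}$$

Now assume $z_d\in I_i$. Inspection of the addresses shows that the only nodes of level $d$ occurring in nonzero terms are $(c,i-1)$ and $(c,i)$. They use different registers. For either node $v$, the register $y_v$ enters $G$ only through $\chi_v$, with nonpositive coefficients, and through $\|y_v-a_v\|^2$, with nonnegative coefficients. So no term increases when $y_v$ moves towards $a_v$. If some hint to $v$ has strength at least $B^{-5}s_d$, the hypothesis gives $\|y_v-a_v\|\le B^{-2}$. Thus

$$\text{a hint to }v\text{ has strength at least }B^{-5}s_d\quad\Longrightarrow\quad\chi_v=1. \tag{10}$$

Both directions of $z_d$ are feasible, so (8) is $o(1)$. Therefore $\chi_{i-1}$ and $\chi_i$ are neither both below $B^{-2}$ nor both equal to 1. If $\chi_i\ge B^{-2}$, then $\chi_{i-1}=1$, by (10) for the backward hint or trivially for $i=1$. We conclude that

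$$z_d\in I_i\quad\Longrightarrow\quad\chi_{i-1}\ge B^{-2}\text{ and }\chi_i<1. \tag{11}$$

Suppose that $z_D$ lies in some $I_i$. Let $d$ be the lowest level such that $z_e\in I_{i_e}$ for all $e\ge d$, and consider the forward hint to $v=(i_D,\dots,i_d)$. If $d>1$, then (9) at level $d-1$ shows that its strength is at least $s_{d-2}/4$. If $d=1$, its strength is at least $B^{-2}s_0$, by (11) at the level of the predecessor or trivially for $v=v_1$. In both cases (10) gives $\chi_v=1$, contrary to (11).

Hence (9) applies at level $D$, and $\chi_{v_T}\ge\frac14$. □

## 6. A lower bound for minimax problems

We now express $G$ by a fixed number of quadratic functions in many variables. Collect the $z_d/B$ and the registers in a vector $\xi\in[0,1]^l$, where $l=D(2k+1)$. On $[-\frac12,\frac32]^l$, formulas (6) and (7) give $G_d=O(B)$ and $\nabla^2G_d=O(B^3)$.

Put $p:=B^{24}$ and define the unit vectors

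$$\varphi_j(\xi):=\tfrac12\bigl(\sqrt{3-2\xi_j},\ \sqrt{1+2\xi_j}\bigr).$$

For a given level $d$, list each coordinate of level at least $d$ exactly $p$ times, as $j(1),\dots,j(N)$. For large $B$ we have $N\le B^{25}$. Put

$$\bar X_\nu(\xi):=\varphi_{j(1)}\otimes\dots\otimes\varphi_{j(\nu)}\in\mathbb R^{2^\nu}\qquad(\nu=1,\dots,N).$$

The squared entries of $\bar X_N$ form a distribution on bit strings $b\in\{0,1\}^N$. The bits are independent, and those belonging to $j$ have mean $(1+2\xi_j)/4$. Let $\hat\xi_j(b)$ be twice their average minus $\frac12$, and let $H_d$ be the diagonal matrix with entries $G_d(\hat\xi(b))$. Then

$$\bar X_N^TH_d\bar X_N=\mathbb E\,G_d(\hat\xi)$$

is a Bernstein polynomial. Its derivative with respect to $\xi_j$ is a mean of difference quotients of $G_d$ with step $2/p$, taken at mean distance $O(p^{-1/2})$ from $\xi$. Also $\|\partial\bar X_N/\partial\xi_j\|\le p$. Hence, for symmetric $\tilde H_d$,

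$$\|\tilde H_d-H_d\|\le B^{-33}\quad\Longrightarrow\quad\nabla_\xi\bigl(\bar X_N^T\tilde H_d\bar X_N\bigr)=\nabla G_d+O(B^{-9}). \tag{12}$$

In the next lemma the tensor products are enforced by a quadratic penalty, in the manner of Kitaev's clock construction [12].

**Lemma 6.1.** *There are an absolute constant $C$ and a number $m$ depending only on $D$ with the following property. For large $B$ and $\Lambda:=B^C$, there exist a maximum $F_0$ of $m$ quadratic functions of $x\in\mathbb R^n$, disjoint blocks $x^1,\dots,x^D$ of $x$, and a map $y:\mathbb R^n\to\mathbb R^k$, all independent of the keys, such that for symmetric $\tilde H_d$ with $\|\tilde H_d-H_d\|\le B^{-33}$ the function*

$$F(x):=F_0(x)+\sum_d(x^d)^T\tilde H_dx^d$$

*satisfies:*

(a) *Its $m$ pieces fulfil* (A2) *with $L_1=\Lambda$, and $F(0)-\inf F\le\Lambda s_D$.*

(b) *If a point within distance $1/\Lambda$ of $x$ has a subgradient of norm at most $1/\Lambda$, then $\|y(x)-a_{v_T}\|<1/(3B)$.*

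**Proof.** Call a quantity *moderate* if, for large $B$, it is bounded by a power of $B$ with an absolute exponent. Let $K:=B^{140}$. The numbers $R,M_1,M_2,\Lambda$ below are such powers, chosen sufficiently large in this order.

Treat $\varphi_j=(\varphi_{j0},\varphi_{j1})$ as free variables with the level of $\xi_j$. For each level $d$ introduce $X=X^d=(X_1,\dots,X_N)$ with $X_\nu\in\mathbb R^{2^\nu}$, and put $X_0:=1$. If all $\varphi_j$ are unit vectors, expanding the squares gives

$$W_d:=K\sum_{\nu=1}^N\|X_\nu-X_{\nu-1}\otimes\varphi_{j(\nu)}\|^2+X_N^T\tilde H_dX_N=q_0^d(X)+(\varphi^d)^Tq^d(X).$$

Here $\varphi^d$ collects the $\varphi_j$ of level at least $d$. The function $q_0^d$ and the at most $2l$ components of $q^d$ are quadratic, and $\tilde H_d$ occurs only in $q_0^d$.

Introduce a variable $u^d$ of level $d$ that stands for $q^d(X^d)$. We call each scalar $\varphi_{j0},\varphi_{j1}$ and each vector $X^d,u^d$ a *group*. To each group $w$ we assign a ball with centre $c_w$ and radius $R_w$, namely

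$$\tfrac12\le\varphi_{j0},\varphi_{j1}\le\tfrac{\sqrt3}2,\qquad\|X^d\|\le2\sqrt N,\qquad\|u^d\|\le R,$$

where $R$ exceeds $\|q^d\|$ on the ball of $X^d$. Define

$$\begin{aligned}F:=\sum_ds_d\Bigl[\,&q_0^d(X^d)+(\varphi^d)^Tu^d+M_1\|u^d-q^d(X^d)\|_1\\&+M_1\sum_j\bigl|\|\varphi_j\|^2-1\bigr|+M_2\sum_w\bigl(\|w-c_w\|^2-R_w^2\bigr)_+\Bigr],\end{aligned}$$

where $j$ and $w$ run over the coordinates and groups of level $d$. Let $x$ consist of all variables, those of level $d$ being multiplied by $\sqrt{s_d}$, and let $x^d:=\sqrt{s_d}\,X_N^d$.

The number of absolute values and positive parts depends only on $D$, so $F$ has the stated form. The $d$th bracket involves only levels at least $d$, so the Hessians with respect to $x$ are moderate. For large $M_2$ the last sums dominate the quadratic growth of the other terms. Hence $F(0)/s_D$ and $-\inf F/s_D$ are bounded above by moderate quantities. This gives (a).

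Now let a point have a subgradient of norm at most $1/\Lambda$. In the unscaled variables, this implies

$$F'(\,\cdot\,;v)\ge-s_d\|v\|/\Lambda\quad\text{for directions }v\text{ involving only levels at most }d. \tag{13}$$

Variables of level $d$ occur only in brackets of weight at most $s_d$. We draw three conclusions.

First, every group lies in its ball. Otherwise take, among the groups outside their balls, one with the largest $\rho=\|w-c_w\|$, say of level $d$. Then $\rho>\frac16$, and every group has norm at most $\rho$ plus a moderate quantity. Moving $w$ towards $c_w$ reduces its penalty at the rate $2M_2s_d\rho$. The other terms change at a rate of at most $s_d(1+\rho)$ times a moderate quantity independent of $M_2$. This contradicts (13).

Secondly, $u^d=q^d(X^d)$ and $\|\varphi_j\|=1$. Otherwise move $u^d$ towards $q^d(X^d)$, or $\varphi_{j0}$ towards $(1-\varphi_{j1}^2)^{1/2}$. The group stays in its ball. If its level is $d$, its $M_1$-term falls at a rate of at least $M_1s_d$, while the rest changes at the rate $O(Rs_d)$. This again contradicts (13).

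Thus $\varphi=\varphi(\xi)$ with $\xi_j=2\varphi_{j1}^2-\frac12\in[0,1]$. On the set described by these two conclusions we have $F=\sum s_dW_d$. Parametrize this set by $\xi$ and the differences $E=X^d-\bar X(\xi)$. The parametrization has moderate derivatives, and with $E_0:=0$,

$$W_d=K\sum_\nu\|E_\nu-E_{\nu-1}\otimes\varphi_{j(\nu)}\|^2+(\bar X_N+E_N)^T\tilde H_d(\bar X_N+E_N).$$

By telescoping, the sum over $\nu$ is at least $\|E\|^2/N^2$. The direction $-E$ is feasible and $\|\tilde H_d\|\le B^2$, so (13) gives

$$2K\|E\|^2/N^2\le(4\sqrt NB^2+1)\|E\|,\qquad\text{hence}\qquad\|E\|\le3N^{5/2}B^2/K.$$

In particular, $X^d$ lies in the interior of its ball.

Thirdly, vary the coordinates of $\xi$ of level $d$, keeping all $E$ fixed. Only variables of level at most $d$ change. For $e\le d$, the derivative of $W_e$ differs from that of $\bar X_N^T\tilde H_e\bar X_N$ by

$$O(K\|E\|^2+NB^2\|E\|)=O(B^{-11}).$$

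By (12) and (13), $\xi$ satisfies the hypothesis of Lemma 5.1. Let $y(x)$ consist of the numbers $2\varphi_{j1}^2-\frac12$ belonging to the register $y_{v_T}$. Near the point considered this map has Lipschitz constant $O(1)$, and (b) follows. □

In the following theorem, the output of a method counts as one of its evaluation points.

**Theorem 6.2.** *For every $\theta>0$ there is an $m$ such that, for all sufficiently small $\epsilon>0$, there is an $n$ with the following property. For every deterministic method that evaluates $f$ and $f'$, there are quadratic functions $f_1,\dots,f_m$ on $\mathbb R^n$ such that $F=\max_if_i$ satisfies* (A1)–(A3) *with $x_0=0$, $L_1=\Delta=1$ and $L_2=0$, and each of the first $\epsilon^{-2+\theta}$ evaluation points $x$ satisfies:*

(a) *no point within distance $5\epsilon$ of $x$ has a subgradient of norm at most $5\epsilon$;*

(b) *$\sigma\|\delta(x)\|>\epsilon$ for every $\sigma\ge1$.*

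**Proof.** We run the method on a function from Lemma 6.1 and choose the keys $a_t:=a_{v_t}$ during the run.

Split $G_d=\sum_{t=0}^TG_{d,t}$, where $G_{d,t}$ collects the terms containing $\chi_{v_t}$ and $G_{d,0}$ collects the rest. Split $H_d=\sum_tH_{d,t}$ accordingly. Then $\|H_{d,t}\|=O(B)$, and $H_{d,t}$ depends only on $a_1,\dots,a_{t+1}$.

For $t\ge1$, the matrix $H_{d,t}$ vanishes unless the level of $v_t$ is at least $d$. For such $d$ and $a\in\mathcal A$, let $\Pi_{d,t,a}$ be the coordinate projector onto those strings $b$ for which the register of $v_t$ in $\hat\xi(b)$ is within $1/(4B)$ of $a$. For different $a$ these projectors are mutually orthogonal, and $H_{d,t}$ is supported on the range of $\Pi_{d,t,a_t}$.

Let $Q_{d,t}$ be the orthogonal projector onto the span of the blocks $x^d$ of the first $t-1$ evaluation points. We choose $a_1$ at the start, and $a_t$ after point $t-1$ has been named but before it is answered. Since

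$$\sum_a\sum_d\operatorname{tr}(Q_{d,t}\Pi_{d,t,a})\le DT,$$

at least half of the $B^k$ keys $a$ satisfy

$$\|Q_{d,t}\Pi_{d,t,a}\|^2\le2DTB^{-k}\quad\text{for all relevant }d.$$

Let $a_t$ be one of them. For $t=T$ we also require $\|y(x)-a_T\|\ge1/(3B)$ at the first $T-1$ evaluation points. This excludes fewer than $T$ keys, so it can be arranged. Put

$$\tilde H_d:=H_{d,0}+\sum_{t=1}^T(I-Q_{d,t})H_{d,t}(I-Q_{d,t}).$$

The terms with index greater than $t$ annihilate the block $x^d$ of the $t$th point. The answer at that point therefore depends only on earlier points and on $a_1,\dots,a_{t+1}$, which have been chosen. So the construction is consistent. Moreover,

$$\|\tilde H_d-H_d\|\le2\sum_t\|H_{d,t}\|\,\|Q_{d,t}\Pi_{d,t,a_t}\|=O(BT^{3/2}B^{-k/2})=O(B^{-34}).$$

By Lemma 6.1(b), no point within $1/\Lambda$ of any of the first $T-1\ge B^D$ evaluation points has a subgradient of norm at most $1/\Lambda$.

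The rescaling $F(\sqrt{s_D}\,x)/(\Lambda s_D)$ does not depend on the keys, so the argument applies equally to methods run on the rescaled function. That function has $L_1=\Delta=1$, and both the distance and the tolerance become at least

$$\Lambda^{-2}s_D^{-1/2}\ge B^{-(D/2+2C+1)}.$$

Let $B$ be the largest integer for which the right-hand side is at least $5\epsilon$. Then $B^D$ is of order $\epsilon^{-2D/(D+4C+2)}$. As $C$ is absolute, (a) follows for large $D$.

For (b), write $\delta=\delta(x)$ and let $d$ minimize $F(x+d)+\sigma\|d\|^2$. Since $\sigma\ge L_1$,

$$F(x+s)\le\phi_x(s)\le F(x+s)+\sigma\|s\|^2\qquad\forall s.$$

Together with strong convexity of $\phi_x$, this gives

$$\phi_x(\delta)+\tfrac12\sigma\|d-\delta\|^2\le\phi_x(d)\le F(x+\delta)+\sigma\|\delta\|^2\le\phi_x(\delta)+\sigma\|\delta\|^2.$$

Hence $\|d\|\le(1+\sqrt2)\|\delta\|$. As $-2\sigma d\in\partial F(x+d)$, the inequality $\sigma\|\delta\|\le\epsilon$ would contradict (a). □

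## 7. Discussion

With $\sigma=L_1$, the step $x\mapsto x+\delta(x)$ reduces $F$ by at least $\frac12\sigma\|\delta(x)\|^2$. It therefore reaches $\sigma\|\delta\|\le\epsilon$ within $2L_1\Delta/\epsilon^2$ steps. This is the safeguard step of [2]. By Theorem 6.2, no deterministic first order method has a better exponent for all fixed $m$, even on quadratic data. That includes every quasi-Newton choice of the matrix in the trust region model.

The two results differ in the accuracy required for complementarity. For $\epsilon^2\le\zeta\le\epsilon$ and fixed $m$, Theorem 4.1 gives (3) with about $\epsilon^{-3/2}\zeta^{-1/4}$ evaluations, as long as $\epsilon\le L_1r$. At $\zeta=\epsilon$ this is the optimal exponent $7/4$. At $\zeta=\epsilon^2$ and $\sigma=1$, condition (3) and [2, Lemma 2.1(a)] give $\|\delta\|^2\le\epsilon\|\delta\|+\epsilon^2$, hence $\|\delta\|\le2\epsilon$, and Theorem 6.2 applies. We have not determined the complexity between these two ends.

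The upper bound covers nonpolyhedral $h$, such as the largest eigenvalue of a symmetric matrix. It also covers the exact penalty function $f_0+\rho\operatorname{dist}(c(x),\mathcal C)$ for any closed convex set $\mathcal C$. No constraint qualification is needed to obtain (3) for this function. As usual, approximate feasibility needs a further condition, for instance that the computed multiplier of $c$ has norm at most $\rho/2$.

Both results have limitations. Algorithm 3.2 uses the moments of a distribution in dimension $m+1$ and global minimization over known subspaces, and we make no claim about its arithmetic cost. Theorem 6.2 concerns deterministic methods and very large $n$, and its $m$ grows as $\theta\to0$. Our proof gives no information on randomized methods, nor the exact exponent for a given small $m$.
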